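# Giant heteroclinic networks of chimeras in randomly coupled oscillator populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known heteroclinic cycles between chimeras occur in networks with specially structured coupling. We prove that such structure is unnecessary. Consider $M$ populations of two phase oscillators with nonpairwise interactions of Gaussian random strength, and the $2^M$ patterns in which each population is in phase or in antiphase; all but at most two are weak chimeras. Suppose that reciprocal couplings have a fixed correlation below one and that the second harmonic of the coupling function is below a threshold independent of $M$. Then, with probability tending to one as $M\to\infty$, a single robust heteroclinic network contains all but an exponentially small fraction of the patterns. For negative correlation and phase lag near $\pi/2$ it contains every pattern, and if the second harmonic is also nonpositive it lies in every attractor. The restrictions on the correlation and on the size of the harmonic cannot be dropped. Without the second harmonic, the networks exist for populations of any size.

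---

Identical oscillators can split into groups that run at different frequencies. Such states are known as weak chimeras [1]. When they are saddles joined by heteroclinic orbits, small inputs can move a network from one to the next, a mechanism proposed for sequential coding in neural systems [2]. Bick [3] found a heteroclinic cycle between weak chimeras in a ring of three populations with nonpairwise coupling, and asked whether every itinerary can be realized in this way. Later work treated the existence and stability of such structures for three and four populations [4,5] and observed switching in a ring of six [6]. General methods realize prescribed graphs as heteroclinic networks, but they tailor the vector field to the graph [7–9]. Full permutation symmetry produces many saddles [10], but it excludes weak chimeras [1]. These results leave open whether a large network that nobody has designed has any heteroclinic structure between its chimeras.

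In this article we replace the ring in Bick's equations by a Gaussian random matrix. We show that, if the coupling is not fully reciprocal and the second harmonic is small, almost all of the $2^M$ synchrony patterns belong to one heteroclinic network. This has three consequences. First, one typical network accommodates all itineraries among these patterns at once: any sequence of them is visited in order by a chain of heteroclinic connections, with other patterns in between. Second, in part of the parameter range the network controls the global dynamics, because every attractor contains it. Third, we obtain a connectivity theorem for the best-response graphs of random games with pairwise payoffs. Such theorems were known when all payoffs are independent [11,12], so that the edges of the hypercube are oriented independently and percolation methods apply. Here fewer than $M^2$ random numbers orient all $M2^{M-1}$ edges, and a different mechanism is needed.

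We consider $M$ populations of $N\ge2$ oscillators with phases $\theta_{\sigma,k}\in\mathbb R/2\pi\mathbb Z$ and order parameters $Z_\sigma=\frac1N\sum_ke^{i\theta_{\sigma,k}}$, $R_\sigma=|Z_\sigma|$. A population is in state S if its phases coincide, and in state D if $\theta_{\sigma,k+1}=\theta_{\sigma,k}+2\pi/N$. A *pattern* assigns S or D to every population. We write it as $s\in\{\pm1\}^M$, with $s_\sigma=1$ for S, and write $s^X$ for the pattern obtained by switching the populations in the set $X$. A pattern is a weak chimera if its populations do not all have the same frequency. We work modulo the phase shifts of the individual populations, so that patterns are equilibria. A *heteroclinic network* is a set of at least two patterns, together with heteroclinic connections between them that form a strongly connected directed graph.

***Randomly coupled populations.—*** Let $g(\vartheta)=\sin(\vartheta+\alpha)+r\sin(2(\vartheta+\alpha))$ with $0<\alpha<\pi$, and let

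$$
\dot\theta_{\sigma,k}=\omega+\sum_{j\ne k}\Big[g(\theta_{\sigma,j}-\theta_{\sigma,k})+2\sum_{\tau}K_{\sigma\tau}(2R_\tau^2-1)\cos(\theta_{\sigma,j}-\theta_{\sigma,k}+\alpha)\Big].\tag{1}
$$

For $M=3$, $N=2$ and $K_{\sigma,\sigma\pm1}=\pm K$ this is the system analyzed in [3]. We take instead

$$
K_{\sigma\tau}=-J_{\sigma\tau}/\sqrt M,\qquad J_{\sigma\sigma}=0,
$$

where the pairs $(J_{\sigma\tau},J_{\tau\sigma})$, $\sigma<\tau$, are independent centered Gaussian vectors with unit variances and correlation $\gamma\in[-1,1]$. The coupling is reciprocal for $\gamma=1$, and antisymmetric like the ring for $\gamma=-1$. The abbreviation *whp* means with probability tending to one as $M\to\infty$, all other parameters being fixed.

**Theorem 1.** *Let $\gamma<1$, and suppose that $N=2$ or $r=0$.*

*(a) There are $r_0,c>0$, depending only on $\gamma$ and $\alpha$, such that for $|r|\le r_0$, whp one heteroclinic network contains at least $(1-e^{-cM})2^M$ patterns.*

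*(b) If $\gamma<0$, there is $r_1\in(0,\frac\pi4)$, depending only on $\gamma$, such that for $|r|\le r_1$ and $|\alpha-\frac\pi2|\le r_1$, whp one heteroclinic network contains all $2^M$ patterns. In it, every pattern is joined to every other by at most $M^2$ connections.*

*(c) Let $\gamma=0$, $\alpha=\frac\pi2$, $r=0$. Call $s$ a sink (a source) if $s_\sigma(Js)_\sigma$ is positive (negative) for all $\sigma$. Whp there is a chain of connections from every non-sink to every non-source. Thus one network contains all patterns except the sinks and sources, whose expected total number is two.*

For $N=2$ these networks persist under $C^1$-small perturbations that respect the phase shifts and permutations within populations. Modulo these symmetries the state space is then the cube $[-1,1]^M$, with coordinates $x_\sigma=\cos(\theta_{\sigma,2}-\theta_{\sigma,1})$. An *attractor* is a nonempty, compact, invariant, asymptotically stable subset of this cube. We say that $x$ can be *steered* to $x'$ if, for all $\varepsilon,T>0$, one can get from $x$ to $x'$ by following the flow and making jumps smaller than $\varepsilon$ at least $T$ time units apart.

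**Theorem 2.** *In case (b) of Theorem 1, let $N=2$ and $r\le0$. Whp every attractor contains the whole network, and every state can be steered to every pattern. If $r=0$, whp the only attractor is the entire cube, and every state can be steered to every other.*

The last result shows that the restrictions on $\gamma$ and $|r|$ in Theorem 1(a,b) are needed.

**Theorem 3.** *Let $N=2$.*

*(a) If $\gamma=1$, there is no heteroclinic network between patterns.*

*(b) There is an absolute constant $C_1$ such that, if $|r\cos2\alpha|\ge C_1\sin\alpha$, whp there is no such network.*

*(c) If $0\le\gamma<1$, $\alpha=\frac\pi2$ and $r<0$, whp some pattern is asymptotically stable, and hence belongs to no network.*

We prove Theorem 1 in three steps. First, we reduce it to a statement about a directed hypercube. Second, we find *rotors*: pairs of large groups of populations that drive each other around a cycle. Third, we use one turn of a rotor to switch a chosen population while returning all others to their initial states.

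We use the following standard concentration inequalities [16]. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$ with probability at most $2e^{-t^2/2L^2}$. This remains true when the vector is conditioned on a convex set. On a discrete cube of dimension at most $M$, a function that is 1-Lipschitz for the Hamming distance obeys the bound $2e^{-2t^2/M}$. Norms are Euclidean or operator norms, and $M$ is always assumed large.

***From oscillators to a directed hypercube.—*** Put

$$
b=\tfrac12\sqrt M\cot\alpha,\qquad \rho=\sqrt M\,\frac{r\cos2\alpha}{\sin\alpha},\qquad h_\sigma(x)=b+(Jx)_\sigma .
$$

The *margin* of population $\sigma$ in pattern $s$ is $m_\sigma(s)=s_\sigma h_\sigma(s)$. Since $J_{\sigma\sigma}=0$, we have $m_\sigma(s^\sigma)=-m_\sigma(s)$. For $\lambda\ge0$, let $G_\lambda$ be the directed graph on the patterns with an edge $s\to s^\sigma$ whenever $m_\sigma(s)<-\lambda$. Replacing $(b,J)$ by $(-b,-J)$ reverses all edges.

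**Lemma 1.** *Suppose that $N=2$ or $r=0$. Every edge of $G_{|\rho|}$ is realized by a heteroclinic connection of (1). Almost surely, every pattern other than $\mathrm{S\cdots S}$ and $\mathrm{D\cdots D}$ is a weak chimera.*

*Proof.* For $N=2$, subtracting the two equations of a population gives

$$
\dot x_\sigma=\frac{4\sin\alpha}{\sqrt M}\,(1-x_\sigma^2)\big(h_\sigma(x)+\rho x_\sigma\big).\tag{2}
$$

On the segment from $s$ to $s^\sigma$ the field $h_\sigma$ is constant. If $m_\sigma(s)<-|\rho|$, the last factor in (2) has sign $-s_\sigma$ on the whole segment, which is therefore a connection. The eigenvalues at $s$ are positive multiples of $-m_\sigma(s)-\rho$, so almost surely all patterns are hyperbolic. Each of these connections runs from a source to a sink within a one-dimensional fixed-point set of the symmetry. This gives the robustness claimed above.

Now let $N\ge3$ and $r=0$. The set on which all populations $\tau\ne\sigma$ are in the states $s_\tau$ is invariant. On it, population $\sigma$ has the coupling function $A_\sigma\sin\vartheta+A'_\sigma\cos\vartheta$, where

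$$
A_\sigma=2M^{-1/2}h_\sigma(s)\sin\alpha,\qquad A_\sigma'=\sin\alpha+2(Ks)_\sigma\cos\alpha .
$$

It suffices to find a connection from D to S when $A_\sigma>0$, since time reversal covers $A_\sigma<0$. We follow [14,15] and drop the index $\sigma$. With $z_k=e^{i\theta_k}$ and $c=A+iA'$,

$$
\dot z_k=i(\omega-A')z_k+\tfrac N2\big(cZ-\bar c\bar Zz_k^2\big).
$$

All $z_k$ thus move by a common Möbius automorphism of the disk. Modulo rotation, the family $z_k=(e_k+\zeta)/(1+\bar\zeta e_k)$, with $e_k=e^{2\pi ik/N}$ and $|\zeta|<1$, is therefore invariant. Summing a geometric series gives, on this family,

$$
Z=\zeta+(1-|\zeta|^2)\frac{(-\bar\zeta)^{N-1}}{1-(-\bar\zeta)^N}.
$$

For $\zeta\ne0$ the second term is smaller in modulus than the first, so $Z$ vanishes only at D.

The function $H=\sum_{j<k}\log|z_j-z_k|$ satisfies $\dot H=-\frac12N^2(N-1)A|Z|^2$. It tends to $-\infty$ as $|\zeta|\to1$, because at least $N-1$ points coalesce. The family comes arbitrarily close to S, which is linearly stable, so it contains a trajectory converging to S. In backward time $H$ does not decrease along this trajectory, which therefore stays in a compact part of the family. By LaSalle's principle it converges backward to D.

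Finally, for all $N\geq2$, if $s_\sigma=1$ and $s_\tau=-1$ the frequencies of these two populations differ by $(N-1)A'_\sigma+A'_\tau$. This is $N\sin\alpha$ plus a centered, possibly degenerate, Gaussian variable, so it is almost surely nonzero. ∎

***Switching many populations.—*** For real $k>0$ let

$$
w(k)=\sqrt{k\,\big(1+\log_+(M/k)\big)}.
$$

This function is increasing, and $w(2^{-j}k)\le2^{-j/2}\sqrt{1+j}\,w(k)$ for $j\ge0$. Whp the submatrices of $J$ satisfy

$$
\|J_{XY}\|\le12\,w(k)\qquad\text{for all $k$ and all } X,Y \text{ with } |X|,|Y|\le k.\tag{3}
$$

Indeed, $v^\top Jv'$ has variance at most 2 for unit vectors $v,v'$. Using $\frac14$-nets of size $9^k$, a fixed $k\times k$ submatrix obeys

$$
\mathbb P(\|J_{XY}\|>12t)\le81^ke^{-9t^2}.\tag{4}
$$

There are at most $e^{2w(k)^2}$ such submatrices. Hence (3) fails for a given integer $k\le M$ with probability at most $e^{-2w(k)^2}\le M^{-2}$. Note that (3) implies $\|J\|\le12\sqrt M$ and $\max|J_{\sigma\tau}|=O(\sqrt{\log M})$.

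The next lemma lets us switch any subset of a group whose margins are large enough.

**Lemma 2.** *If $m_\sigma(s)<-\lambda-2\|J_{FF}\|$ for all $\sigma\in F$, then for each $X\subset F$ there is a path of length $|X|$ in $G_\lambda$ from $s$ to $s^X$. If $m_\sigma(s)>\lambda+2\|J_{FF}\|$ for all $\sigma\in F$, there is such a path from $s^X$ to $s$.*

*Proof.* Let $s_X$ equal $s$ on $X\neq\emptyset$ and zero elsewhere. Since $\|J_{XX}s_X\|^2\le\|J_{FF}\|^2|X|$, some $\sigma\in X$ has $|(Js_X)_\sigma|\le\|J_{FF}\|$. For this $\sigma$,

$$
m_\sigma(s^{X\setminus\{\sigma\}})=m_\sigma(s)-2s_\sigma(Js_X)_\sigma<-\lambda .
$$

So $s^{X\setminus\{\sigma\}}\to s^X$ is an edge, and induction on $|X|$ proves the first claim. The second follows by reversing edges. ∎

We also need to know that switching few populations changes few fields by much. A *walk* is a sequence of patterns $s(0),\dots,s(T)$ in which each step switches at most one population, regardless of orientation. A *swing* is a pair $(\sigma,[t,t'])$, and its size is $|h_\sigma(s(t'))-h_\sigma(s(t))|$. Swings are *disjoint* if those with the same $\sigma$ have intervals with disjoint interiors.

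**Lemma 3.** *There is an absolute constant $C_1$ such that, under (3), a walk of length $T\geq1$ has fewer than $T/3$ disjoint swings of size greater than $C_1w(T)$.*

*Proof.* Add idle steps to extend the walk to a length $T'<2T$ that is a power of two. At level $j\ge0$ there are $2^j$ dyadic intervals of integer length $k=2^{-j}T'$. Put

$$
\varepsilon_j=\frac1{10(j+1)^2},\qquad\lambda_j=\frac{24\,w(k)}{\sqrt{\varepsilon_j}}.
$$

Call a swing over a dyadic interval of level $j$ *large* if its size exceeds $\lambda_j$. Over such an interval the pattern changes by a vector with at most $k$ nonzero entries and norm at most $2\sqrt k$. If the interval carried $\lceil\varepsilon_jk\rceil$ large swings, (3) would give $\sqrt{\varepsilon_jk}\,\lambda_j<24w(k)\sqrt k$, which is false. The total number of large swings is thus at most $T'\sum_j\varepsilon_j<T/3$.

Every interval with integer endpoints splits into dyadic intervals, at most two from each level. A swing of size greater than $2\sum_j\lambda_j$ therefore contains a large swing, and disjoint swings contain different ones. Finally, $w(T')\le\sqrt2w(T)$ and $\sum_j(j+1)^{3/2}2^{-j/2}<\infty$, so $2\sum_j\lambda_j\le C_1w(T)$ for an absolute constant $C_1$. ∎

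***Nonreciprocal coupling creates rotors.—*** Given a pattern $s$, write $\hat J_{\sigma\tau}=s_\sigma J_{\sigma\tau}s_\tau$. For fixed $s$ this matrix has the same law as $J$, and

$$
m_\sigma(s^X)=m_\sigma(s)-2\sum_{\tau\in X}\hat J_{\sigma\tau}\qquad(\sigma\notin X).\tag{5}
$$

For a large constant $L$ set

$$
\delta=e^{-L^3},\qquad n=\lfloor\delta M\rfloor,\qquad n'=\lceil\sqrt\delta\,M\rceil,\qquad u=L\sqrt n .
$$

A *rotor* at $s$ is a pair of disjoint sets $X,Y$, with sizes between $n/2$ and $n$, such that $\|J_{XX}\|,\|J_{YY}\|\le u/8$ and

$$
\sum_{\tau\in X}\hat J_{\sigma\tau}\ge2u\quad(\sigma\in Y),\qquad\sum_{\tau\in Y}\hat J_{\sigma\tau}\le-2u\quad(\sigma\in X).\tag{6}
$$

By (5), switching $X$ pushes $Y$ to switch, and switching $Y$ pushes $X$ back. We will need rotors inside sets that depend on $J$, so the following statement is uniform.

**Lemma 4.** *Let $\gamma<1$ and let $L$ be sufficiently large, depending on $\gamma$. Whp, for every pattern $s$ and all disjoint sets $P,Q$ of size $n'$, there is a rotor at $s$ with $X\subset P$ and $Y\subset Q$.*

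*Proof.* For disjoint sets $X,Y$ of size $n$, let $\Gamma$ be the matrix indexed by $W=X\cup Y$ with entries $4u/n$ on $Y\times X$, entries $-4u/n$ on $X\times Y$, and zero elsewhere. Call $(X,Y)$ a *rough rotor* if $\|\hat J_{WW}-\Gamma\|\le37\sqrt n$.

First, we find a rough rotor in fixed sets. Fix $s$, a set $X$ of size $n$, and a disjoint set $Q'$ of size $\Lambda n$, with $\Lambda$ chosen below. The parts $J^\pm=(\hat J\pm\hat J^\top)/2$ are independent. The sums $a_\sigma=\sum_{\tau\in X}J^-_{\sigma\tau}$, $\sigma\in Q'$, are independent Gaussians of variance $(1-\gamma)n/2$. Since $\gamma<1$, each lies in $[4u,4u+\sqrt n]$ with a probability $\pi_L>0$ that does not depend on $n$. Take $\Lambda=\lceil2/\pi_L\rceil$, so that $\Lambda\le e^{CL^2}$ with $C=C(\gamma)$. By Chernoff's bound, at least $n$ of the sums lie in this interval, except with probability $e^{-n/4}$. Let $Y$ consist of the first $n$ such indices.

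The entries $J^-_{\sigma\tau}-a_\sigma/n$, $\sigma\in Q'$, $\tau\in X$, are independent of the sums. So are $J^+$, $\hat J_{XX}$ and $\hat J_{Q'Q'}$. Conditionally on the sums, the argument for (4) therefore applies to each of

$$
\hat J_{XX},\qquad \hat J_{YY},\qquad J^+_{YX},\qquad (J^-_{\sigma\tau}-a_\sigma/n)_{\sigma\in Y,\tau\in X}.
$$

Each has norm at most $12\sqrt n$, except with probability $e^{-4n}$. The $Y\times X$ matrix with entries $(a_\sigma-4u)/n$ has norm at most $\sqrt n$. The diagonal blocks of $\hat J_{WW}-\Gamma$ then have norm at most $12\sqrt n$, and the off-diagonal blocks at most $25\sqrt n$. Thus the event $E_{X,Q'}$ that no $Y\subset Q'$ forms a rough rotor with $X$ has probability at most $e^{-n/5}$.

Second, we make this uniform. We use Finner's inequality [17]: if events $E_i$ are determined by independent variables, each of which affects at most $k$ of the events, then $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/k}$. Fix $s,P,Q$, and note that $\Lambda n\le n'$ for large $L$. Consider the events $E_{X,Q'}$ for all $X\subset P$ and $Q'\subset Q$ of sizes $n$ and $\Lambda n$. Each variable $(J_{\sigma\tau},J_{\tau\sigma})$ affects at most a fraction $(\Lambda n/n')^2$ of them. The probability that $P,Q$ contain no rough rotor is therefore at most

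$$
\exp\Big(-\frac n5\Big(\frac{n'}{\Lambda n}\Big)^2\Big)\le\exp\Big(-\frac15e^{-2CL^2}M\Big).
$$

The number of choices of $P$, $Q$ and the signs of $s$ on $P\cup Q$ is at most

$$
(2eM/n')^{2n'}\le\exp\big(2L^3e^{-L^3/2}M\big).
$$

For large $L$ the product of these two bounds tends to zero.

Third, assuming (3), we prune a rough rotor to a rotor. For the matrix $\Gamma$ the sums in (6) equal $\pm4u$. The errors caused by $\hat J_{WW}-\Gamma$ have squared norm at most $37^2n^2$ on each of $X$ and $Y$. So the set $V$ of indices whose error exceeds $u$ has at most $2\cdot37^2n/L^2$ elements. Put $T=\lceil9000\,n/L^2\rceil\ge3|V|$. Then $w(T)^2\le C'Ln$ with $C'$ absolute, whereas $u^2=L^2n$. For large $L$ we thus have

$$
C_1w(T)\le2u,\qquad T\le n/2,\qquad37\sqrt n\le u/8.
$$

Now delete, one at a time, any index that violates (6) for the current sets. Suppose that $T$ deletions occur. Define two walks of length $T$ from $s$: the first switches the elements of $X$ as they are deleted, and the second does the same for $Y$. When an index outside $V$ is deleted, its sum has changed by more than $u$, which gives a swing of size greater than $2u$ in one of the walks. There are at least $2T/3$ such indices, contradicting Lemma 3. The process therefore stops after fewer than $T$ deletions, and what remains is a rotor. ∎

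***From rotors to networks.—*** For $0<a<1$, say that a pattern has *$a$-many exits* if at least $aM$ of its margins are below $-a\sqrt M$, and *$a$-many entrances* if at least $aM$ of them are above $a\sqrt M$.

**Proposition 5.** *Fix $\gamma<1$, $\alpha$ and $a$. There is $\kappa>0$ such that, whp, every pattern with $a$-many exits is joined to every pattern with $a$-many entrances by a path of length at most $M^2$ in $G_{\kappa\sqrt M}$.*

*Proof.* A *face* is a set of patterns in which the populations of a set $U$ are free and the others are frozen. Its dimension is $|U|$. Choose $\beta\in(0,a)$ so small that $24w(\lceil\beta M\rceil)\le a\sqrt M/2$. By (3) and Lemma 2, in $G_{a\sqrt M/2}$ a pattern with $a$-many exits reaches *every* point of some face of dimension at least $\beta M$, in at most $M$ steps. Likewise, a pattern with $a$-many entrances is reached from every point of such a face. It therefore suffices to join *some* point of any such face to *some* point of any other, by a path of length at most $M^2/2$ in $G_{u/2}$. We can then take $\kappa=\min(a/2,L\sqrt\delta/3)$.

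By Hoeffding's inequality, whp

$$
\text{every row of $J$ has at most $\beta M/4$ entries of modulus below $\beta/10$.}\tag{7}
$$

Take $L$ large, depending on $\gamma,\alpha,\beta$, and fix a matrix $J$ satisfying (3), (7) and the conclusion of Lemma 4. From now on probabilities refer only to a pattern $s$ drawn uniformly from a face $\mathcal F$ with free set $U$, where $\beta M\le|U|<M$. All estimates are uniform in $\mathcal F$. On $\mathcal F$,

$$
h_\sigma(s)=b+f_\sigma+\sum_{\tau\in U}J_{\sigma\tau}s_\tau,\qquad f=Js_{U^c}.\tag{8}
$$

As in the proof of Lemma 2, there is a frozen index $\nu$ with $|f_\nu|\le12\sqrt M$. By Hoeffding's inequality, $|m_\nu(s)|\le M^{3/4}$ with probability $1-o(1/M)$. We show that population $\nu$ can then usually be switched, whatever the sign of its margin.

First, we find sets from which to draw a rotor. Put

$$
P^\pm(s)=\{\sigma\in U:\ \pm m_\sigma(s)\in[u,2u],\ \ \hat J_{\nu\sigma}\ge\beta/10\}.
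$$

We claim that each of these sets has at least $n'$ elements with probability $1-o(1/M)$. Let $P_0^\pm(s)$ be defined in the same way with the narrower window $[5u/4,7u/4]$.

By (7) and $\|f\|\le12M$, at least $\beta M/2$ indices $\sigma\in U$ satisfy both $|J_{\nu\sigma}|\ge\beta/10$ and $|f_\sigma|\le24\sqrt{M/\beta}$. For each of them, the random sum in (8) has variance between $3\beta^3M/400$ and $144M$, and coefficients $O(\sqrt{\log M})$. By the Berry–Esseen theorem, $h_\sigma(s)$ lies in any given interval $I\subset[-\sqrt M,\sqrt M]$ with probability at least $c_2|I|/\sqrt M-o(1)$. Here $c_2>0$ depends only on $\alpha$ and $\beta$. Moreover, $h_\sigma(s)$ is independent of $s_\sigma$, and one of the two values of $s_\sigma$ gives $\hat J_{\nu\sigma}\ge\beta/10$. For large $L$ we have $2u\le\sqrt M$, and so

$$
\mathbb E|P_0^\pm|\ge\big(\tfrac18\beta c_2L\sqrt\delta-o(1)\big)M\ge3n'.
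$$

Fix a sign. Since $|P_0^\pm|\le M$, the set $\mathcal A=\{s\in\mathcal F:|P_0^\pm(s)|\ge2n'\}$ has probability at least $\sqrt\delta$. Apply concentration to the Hamming distance from $\mathcal A$. For any fixed $\varepsilon>0$, except with exponentially small probability, $s$ is within distance $\varepsilon M$ of some $s'\in\mathcal A$. Then $\|h(s)-h(s')\|\le24\sqrt\varepsilon M$. The number of indices with $s_\sigma\ne s'_\sigma$ or $|h_\sigma(s)-h_\sigma(s')|>u/4$ is thus at most $\varepsilon M+96^2\varepsilon M^2/u^2$. This is at most $n'$ if $\varepsilon$ is a small enough constant. All other elements of $P_0^\pm(s')$ belong to $P^\pm(s)$, which proves the claim.

Second, we switch $\nu$. Suppose that $|P^\pm(s)|\ge n'$ for both signs and $|m_\nu(s)|\le M^{3/4}$. Lemma 4 gives a rotor with $X\subset P^-(s)$ and $Y\subset P^+(s)$. Consider the route

$$
s\ \leadsto\ s^{X}\ \to\ s^{X\cup\{\nu\}}\ \leadsto\ s^{X\cup Y\cup\{\nu\}}\ \leadsto\ s^{Y\cup\{\nu\}}\ \leadsto\ s^{\nu}.\tag{9}
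$$

Switching $\nu$ changes the other margins by $O(\sqrt{\log M})=o(u)$. By (5) and (6), the margins governing the five stages are

$$
\begin{aligned}
m_\sigma(s)&\le-u&&(\sigma\in X),\\
m_\nu(s^X)&\le M^{3/4}-\beta n/10<-u,\\
m_\sigma(s^{X\cup\{\nu\}})&\le-2u+o(u)&&(\sigma\in Y),\\
m_\sigma(s^{Y\cup\{\nu\}})&\ge2u-o(u)&&(\sigma\in X),\\
m_\sigma(s^{\nu})&\ge u-o(u)&&(\sigma\in Y).
\end{aligned}
$$

Recall that $2\|J_{XX}\|,2\|J_{YY}\|\le u/4$. With $\lambda=u/2$, the first part of Lemma 2 provides stages one and three, and its second part provides stages four and five. Stage two is a single edge. So (9) is a path in $G_{u/2}$ of length at most $4n+1$.

The value $f_\nu$ does not depend on $s_\nu$, so the same argument applies to the neighboring face $\mathcal F^\nu=\{s^\nu:s\in\mathcal F\}$. Hence, with probability $1-o(1/M)$, the patterns $s$ and $s^\nu$ are joined in both directions.

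Third, we free the frozen populations one by one. Replace $s$ by $s^\nu$ with probability $\frac12$. The result is uniform on the larger face $\mathcal F\cup\mathcal F^\nu$, and we repeat the construction there. After at most $M$ repetitions we have a uniform pattern in the whole hypercube, and the total probability of failure is $o(1)$. Thus more than half of all patterns are joined in both directions to some point of $\mathcal F$, by paths of length at most $M(4n+1)\le M^2/4$. For any two faces of dimension at least $\beta M$ these sets of patterns intersect, which gives the required path. ∎

*Proof of Theorem 1.* By Lemma 1 it suffices to find paths in $G_{|\rho|}$. For fixed $s$ the margins are Gaussian, with means $s_\sigma b$, variances $M-1$ and pairwise covariances $\gamma$.

(a) Let $\varphi$ equal 1 on $(-\infty,-2]$, vanish on $[-1,\infty)$, and be linear in between. The sum $\sum_\sigma\varphi(m_\sigma(s)/\sqrt M)$ has mean at least $2aM$ for some $a=a(\alpha)\in(0,1)$. It is a $\sqrt{2M}$-Lipschitz function of a standard Gaussian vector. Hence $s$ has $a$-many exits except with probability $2e^{-a^2M/4}$, and likewise for entrances. By Markov's inequality, whp all but a fraction $e^{-cM}$ of the patterns have both, for some $c>0$. By Proposition 5 they lie in one strongly connected component of $G_{\kappa\sqrt M}$. Take $r_0=\kappa\sin\alpha$, so that $|\rho|\le\kappa\sqrt M$.

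(b) Assume first that $b=0$, and put $a=|\gamma|/8$. For a small $\beta_0>0$, let $E$ be the event that fewer than $\beta_0M$ margins of a fixed pattern $s$ are below $-a\sqrt M$. Let $\xi$ be an independent standard Gaussian. Since $\gamma<0$, the variables $m_\sigma(s)+\sqrt{|\gamma|}\,\xi$ are independent, centered, and of variance at most $M$. Each is at least $a\sqrt M$ with probability at most $\frac12e^{-a/2}$. If $E$ occurs and $\sqrt{|\gamma|}\,\xi\ge2a\sqrt M$, then at least $(1-\beta_0)M$ of them are this large. With $\mathsf H$ the binary entropy function,

$$
\mathbb P(E)\,e^{-2a^2M/|\gamma|-o(M)}\le e^{\mathsf H(\beta_0)M}\big(\tfrac12e^{-a/2}\big)^{(1-\beta_0)M}.
$$

As $2a^2/|\gamma|=a/4$, this gives $2^M\mathbb P(E)\le e^{-aM/8}$ when $\beta_0$ is small. So whp every pattern has $\min(a,\beta_0)$-many exits and, by symmetry, entrances. Proposition 5 joins any two patterns in $G_{\kappa\sqrt M}$ within $M^2$ steps.

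A nonzero $b$ shifts each margin by $|b|$. The same paths therefore lie in $G_{|\rho|}$ whenever $|b|+|\rho|\le\kappa\sqrt M$, which holds if $r_1$ is small.

(c) As in [12], we attach the exceptional patterns to the large component. Here the key fact is that patterns with few exits are far apart. We claim that for a small $\beta_0>0$, whp:

> (∗) Of any two patterns at Hamming distance $t$, with $1\le t\le\beta_0M$, at least one has more than $t$ margins below $-\sqrt t/4$.

Fix such a pair. At an index where the patterns agree, the two margins are $\sqrt{M-t-1}\,\xi\pm\sqrt t\,\xi'$, with independent standard Gaussians $\xi,\xi'$. Different indices are independent because $\gamma=0$. Put $\varepsilon=\sqrt{t/(M-t-1)}$. For small $\beta_0$, both margins are at least $-\sqrt t/4$ with probability

$$
\mathbb P\big(\xi\ge\varepsilon(|\xi'|-\tfrac14)\big)=\frac12-\frac{\sqrt{2/\pi}-1/4}{\sqrt{2\pi}}\,\varepsilon+O(\varepsilon^2)\le\frac12e^{-\sqrt{t/M}/3}.
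$$

If the pair violates (∗), this happens at $M-3t$ or more of these indices. The expected number of violating pairs at distance $t$ is thus at most

$$
2^M\binom Mt\binom M{2t}\Big(\tfrac12e^{-\sqrt{t/M}/3}\Big)^{M-3t}\le\exp\Big(3t\log\frac{2eM}t-\frac{\sqrt{tM}}6\Big)\le e^{-\sqrt M/12}.
$$

Summing over $t$ proves the claim.

Let $\mathcal R$ be the set of patterns reachable in $G_0$ from a non-sink. It is connected in the hypercube and has Hamming diameter $t\ge1$. Suppose that $t\le\beta_0M$, and take two points of $\mathcal R$ at distance $t$. By (∗), one of them has more than $t$ outgoing edges. One of these edges switches an index at which the two points agree, giving a pair in $\mathcal R$ at distance $t+1$. This is a contradiction.

So $\mathcal R$ contains a pair at distance exactly $\lfloor\beta_0M\rfloor$. By (∗), it contains a pattern with $a$-many exits, where $a=\min(\beta_0,\sqrt{\beta_0}/5)$. Reversing edges, every non-source is reached from a pattern with $a$-many entrances. Proposition 5 joins the two. Finally, each pattern is a sink with probability $2^{-M}$, and a source with the same probability. ∎

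***The network lies in every attractor.—*** We adapt a volume argument known for replicator dynamics [18,19], which corresponds to $\rho=0$.

*Proof of Theorem 2.* The assumptions give $\rho\ge0$. Let $\mathcal A$ be an attractor, and let $F$ be a closed face of $[-1,1]^M$ of least dimension that meets $\mathcal A$. Suppose that $\dim F\ge1$. Then $\mathcal A\cap F$ is a compact subset of the relative interior of $F$. Since $F$ is invariant, $\mathcal A\cap F$ uniformly attracts a compact neighborhood $\mathcal U$ in this interior.

In the coordinates $\operatorname{artanh}x_\sigma$ on the interior of $F$, the divergence of (2) is a positive multiple of $\rho\sum_\sigma(1-x_\sigma^2)\ge0$. The images of $\mathcal U$ thus have volume at least $\operatorname{vol}\mathcal U>\operatorname{vol}(\mathcal A\cap F)$, contradicting uniform attraction. Hence $\mathcal A$ contains a pattern. Being closed and Lyapunov stable, it contains each connection leaving any of its patterns, together with the endpoint. By Theorem 1(b), it contains the whole network.

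If $r=0$, the volume argument also applies in reversed time. For $\mathcal A\ne[-1,1]^M$, the complement of the basin of $\mathcal A$ is an attractor of the reversed flow. It would contain a pattern, which is impossible because all patterns lie in $\mathcal A$.

Both steering statements now follow from a theorem of Conley [20, Sec. II.6]: $x$ can be steered to $x'$ exactly when $x'$ lies in every attractor containing the $\omega$-limit set of $x$. ∎

***Where connectivity fails.—*** It remains to prove the three parts of Theorem 3.

*Proof of (a).* For symmetric $J$, the function $b\sum_\sigma x_\sigma+\frac12x^\top Jx+\frac\rho2\|x\|^2$ increases strictly along nonconstant solutions of (2). This excludes cycles of connections. ∎

*Proof of (b).* Assume (3) and $|\rho|\ge C_1\sqrt M$, with $C_1$ from Lemma 3. Consider any connection from $s$ to $s'$, not necessarily along an edge. If $s_\sigma\ne s'_\sigma$, the limits of $\frac d{dt}\operatorname{artanh}x_\sigma$ at the two ends give

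$$
m_\sigma(s)\le-\rho\le m_\sigma(s').
$$

Suppose there is a cycle of connections through at least two patterns. Traverse it repeatedly, replacing each connection by single switches of the populations that change. Stop at the first pattern of the cycle at which the walk has length $T\ge2M$. Then $T\le3M$.

Consider two successive connections among those that switch a given $\sigma$. If $\rho>0$, the field $h_\sigma$ differs by at least $2|\rho|$ between their initial patterns. If $\rho<0$, the same holds for their final patterns. This gives at least $T-M\ge T/2$ disjoint swings of size at least $2|\rho|>C_1w(T)$, contradicting Lemma 3. ∎

*Proof of (c).* Here $b=0$ and $\rho=|r|\sqrt M$. We combine a second-moment estimate with concentration. This device is due to Frieze [21] and was used for symmetric couplings in [22,23].

First, we show that a pattern with nonnegative margins exists with probability $e^{-o(M)}$, after temporarily giving $J$ an independent centered Gaussian diagonal of variance $1+\gamma$. The vector $y(s)=m(s)/\sqrt M$ then has covariance $\mathrm{Id}+\gamma\mathbf 1\mathbf 1^\top/M$. Let $\bar y$ be the average of its entries, and put

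$$
\chi=\frac\gamma{2(1+\gamma)}\in[0,\tfrac14),\qquad\mu=\sqrt{2/\pi}.
$$

The density of $y(s)$ relative to the case $\gamma=0$ is $(1+\gamma)^{-1/2}e^{\chi M\bar y^2}$. Let $\mathcal N$ count the patterns with $y(s)\ge0$ and $|\bar y-\mu|\le M^{-2/3}$. The Berry–Esseen theorem for half-normal variables gives $\mathbb E\mathcal N=e^{\chi\mu^2M+o(M)}$.

For the second moment, consider $s'\ne\pm s$, agreeing with $s$ on a set $I$ of size $pM$. Since $y(-s')=y(s')$, we may assume $p\ge\frac12$. Put

$$
\bar p=1-p,\qquad q=2p-1,\qquad q'=\tfrac2\pi\arcsin q,\qquad y^\pm=\tfrac12\big(y(s)\pm y(s')\big).
$$

Let $\eta,\eta'$ be the averages of $y^+$ over $I$ and $I^c$. If both patterns are counted, then

$$
y^+\ge|y^-|\ \text{entrywise},\qquad|p\eta+\bar p\eta'-\mu|\le M^{-2/3},\qquad\Big|\sum_\sigma y^-_\sigma\Big|\le M^{1/3}.\tag{10}
$$

The vectors $y^+|_I$, $y^+|_{I^c}$ and $y^-$ depend on $J_{II}$, on $J_{I^cI^c}$ and on the two off-diagonal blocks, respectively, so they are independent. Relative to $\gamma=0$, the first two have densities at most $e^{\chi M\eta^2}$ and $e^{\chi M\eta'^2}$. After normalizing the entries of $y^-$, its covariance differs from the identity only by two eigenvalues $1\pm\gamma$. The coordinate belonging to $1+\gamma$ is $\sum_\sigma y^-_\sigma/\sqrt{2p\bar pM}$, which is $O(M^{1/3})$ under (10). On (10), the joint relative density is therefore at most $e^{\chi M(\eta^2+\eta'^2)+o(M)}$.

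For $\gamma=0$ the pairs $(y_\sigma(s),y_\sigma(s'))$ are independent, with correlation $q$ on $I$ and $-q$ on $I^c$. They lie in the positive quadrant with probability $(1\pm q')/4$. The number of pairs $(s,s')$, times the probability of the first condition in (10), is thus

$$
\binom M{pM}\Big(\frac{1+q'}2\Big)^{pM}\Big(\frac{1-q'}2\Big)^{\bar pM}\le1 .
$$

Conditionally on this convex event, $\eta$ and $\eta'$ are independent, with means

$$
\eta_0=\mu\frac{1+q}{1+q'},\qquad\eta_0'=\mu\frac{1-q}{1-q'}.
$$

Each is an $M^{-1/2}$-Lipschitz function of standard Gaussians, so it has tails at most $2e^{-Mt^2/2}$. Cover the strip in (10) by squares of side $1/M$ in the $(\eta,\eta')$-plane. The pairs with a given $p$ then contribute at most $\exp(M\max\Phi+o(M))$ to $\mathbb E\mathcal N^2$, where

$$
\Phi=\chi(\eta^2+\eta'^2)-\tfrac12(\eta-\eta_0)^2-\tfrac12(\eta'-\eta_0')^2
$$

is maximized over the line $p\eta+\bar p\eta'=\mu$. The error is uniform in $p$, because $\Phi$ has bounded coefficients and Hessian at most $-\frac12\mathrm{Id}$.

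We claim that $\Phi\le2\chi\mu^2$ on this line. Parametrize it by $\eta=\mu(1+\bar pt/v)$ and $\eta'=\mu(1-pt/v)$, where $v=p^2+\bar p^2$. The Cauchy–Schwarz inequality with the vector $(\bar p,-p)$ gives

$$
\Phi-2\chi\mu^2\le\frac{\mu^2}v\Big[\chi(t^2-2qt)-\tfrac12(t-z)^2\Big],\qquad z=q-q'\frac{1-q^2}{1-q'^2}.
$$

We have $1-q^2=\cos^2(\pi q'/2)$ and $\cos(\pi q'/2)\le1-q'^2$. Therefore $0\le q-z\le q'\cos(\pi q'/2)\le2q/\pi$. It follows that $q/3\le z\le q$, and so $|2z-q|\le z$. Consequently

$$
2(t-z)^2-(t^2-2qt)=t^2-2(2z-q)t+2z^2\ge0 .
$$

Since $0\le\chi\le\frac14$, the claim follows. Summing over $p$ gives $\mathbb E\mathcal N^2\le2\mathbb E\mathcal N+e^{2\chi\mu^2M+o(M)}$, and hence $\mathbb P(\mathcal N\ge1)\ge e^{-o(M)}$.

Second, we amplify this probability. The function $\Delta=\min_s\|\min(m(s),0)\|$ is $\sqrt{2M}$-Lipschitz in standard Gaussian coordinates, and it vanishes with probability $e^{-o(M)}$. Concentration forces $\mathbb E\Delta=o(M)$, so $\Delta=o(M)$ whp. Removing the auxiliary diagonal changes $\Delta$ by $O(\sqrt M)$ whp. Thus whp some pattern has margins at least $-\rho/2$ at all but $o(M)$ exceptional indices.

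Third, follow edges of $G_\rho$ from this pattern for as long as possible. Choose $\varepsilon>0$ so that $T=\lfloor\varepsilon M\rfloor$ satisfies $C_1w(T)\le\rho/2$. The first switch of a nonexceptional index ends a swing of size greater than $\rho/2$. So does every later switch of any index, measured from its previous switch. A path of length $T$ would thus have $T-o(M)$ disjoint swings of this size, contradicting Lemma 3. The path therefore ends at a pattern with all margins at least $-\rho$. Almost surely these inequalities are strict, so this pattern is linearly stable. ∎

***Discussion.—*** In the ring of [3], three populations are wired so that they chase one another. Lemma 4 shows that nonreciprocal Gaussian coupling supplies the same kind of feedback between large groups of populations, at every pattern. This is enough to turn the six chimeras of the ring into a network of almost $2^M$. For $N=2$ and $\alpha=\frac\pi2$, Theorems 1 and 3 locate two transitions for sufficiently small $r<0$: a network containing almost all patterns exists exactly when $\gamma<1$, and it contains all of them exactly when $\gamma<0$.

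The graph $G_0$ also describes the zero-temperature dynamics of the asymmetric Sherrington–Kirkpatrick model [24], and it is the best-response graph of the game in which player $\sigma$ receives $s_\sigma h_\sigma(s)$. The proof of Theorem 1(c) thus extends the two-action connectivity theorem of Johnston, Savery, Scott and Tarbush [12] from independent payoffs to independent Gaussian pairwise interactions. For equations close to (2), dynamical mean-field theory predicts that trajectories pass from one unstable vertex to another [13]. Theorem 1 establishes a heteroclinic network between the vertices of (2).

Several questions remain. Arbitrarily small kicks at the saddles make a trajectory follow any chain in the network. We do not claim that unperturbed trajectories follow every chain (compare [25]), or that the network by itself is asymptotically stable. Which itineraries do typical or weakly noisy trajectories select? Our constants are far from optimal, and the proofs require very large $M$. Is there a sharp threshold in $|r|$ between Theorems 1(a) and 3(b)? Finally, do giant networks of chimeras persist for sparse or non-Gaussian coupling?

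---

**References**

[1] P. Ashwin and O. Burylko, Chaos **25**, 013106 (2015).

[2] M. Rabinovich, A. Volkovskii, P. Lecanda, R. Huerta, H. D. I. Abarbanel, and G. Laurent, Phys. Rev. Lett. **87**, 068102 (2001).

[3] C. Bick, *Heteroclinic switching between chimeras*, Phys. Rev. E **97**, 050201(R) (2018); arXiv:1703.03274.

[4] C. Bick, J. Nonlinear Sci. **29**, 2547 (2019).

[5] C. Bick and A. Lohse, J. Nonlinear Sci. **29**, 2571 (2019).

[6] S. Lee and K. Krischer, *Heteroclinic switching between chimeras in a ring of six oscillator populations*, arXiv:2305.09774.

[7] P. Ashwin and C. Postlethwaite, Physica D **265**, 26 (2013).

[8] M. J. Field, J. Nonlinear Sci. **25**, 779 (2015).

[9] L. Garrido-da-Silva and P. Soares, *Heteroclinic networks in coupled cell systems*, arXiv:2601.03370.

[10] P. Ashwin and J. Borresen, *How to compute using globally coupled oscillators*, arXiv:q-bio/0409012.

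[11] B. Amiet, A. Collevecchio, M. Scarsini, and Z. Zhong, *Pure Nash equilibria and best-response dynamics in random games*, arXiv:1905.10758.

[12] T. Johnston, M. Savery, A. Scott, and B. Tarbush, *Game connectivity and adaptive dynamics*, arXiv:2309.10609.

[13] T. Arnoulx de Pirey and G. Bunin, Phys. Rev. Lett. **130**, 098401 (2023).

[14] S. Watanabe and S. H. Strogatz, Physica D **74**, 197 (1994).

[15] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos **19**, 043104 (2009).

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[17] H. Finner, Ann. Probab. **20**, 1893 (1992).

[18] E.-V. Vlatakis-Gkaragkounis, L. Flokas, T. Lianeas, P. Mertikopoulos, and G. Piliouras, Adv. Neural Inf. Process. Syst. **33** (2020).

[19] O. Biggar and I. Shames, *The replicator dynamic, chain components and the response graph*, arXiv:2209.15230.

[20] C. Conley, *Isolated Invariant Sets and the Morse Index* (AMS, 1978).

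[21] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[22] Y. Dandi, D. Gamarnik, and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality*, arXiv:2305.03591.

[23] D. Minzer, A. Sah, and M. Sawhney, *On perfectly friendly bisections of random graphs*, arXiv:2305.03543.

[24] H. Gutfreund, J. D. Reger, and A. P. Young, J. Phys. A **21**, 2775 (1988).

[25] S. B. S. D. Castro and L. Garrido-da-Silva, *Finite switching near heteroclinic networks*, arXiv:2211.04202.
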